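\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\eps}{\varepsilon}
\newcommand{\etot}{\varepsilon_{\mathrm{total}}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\re}{Re}

\title{Quantizing a High-Dimensional Ball:\\ The Cost of Disjoint Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many disjoint axis-parallel unit cubes are needed to cover a ball of radius $R$ and volume $V$ in $\R^k$, as $k\to\infty$. Put $\Lambda=k^{3/2}/(\sqrt{2\pi}R)$. The answer is $V\exp(\Lambda+o(1+\Lambda))$ if $R/\sqrt k\to\infty$, and $(1+o(1))Ve^{\Lambda}$ if $R/k^{4/3}\to\infty$. At $R=k$ this exceeds both the lattice point count and the covering number by a factor $\exp((1+o(1))\sqrt{k/2\pi})$ or more. If smaller boxes are allowed and each point may be covered $M$ times, the exponent has order $\Lambda/M$, provided $R\geq k$, $\Lambda\to\infty$ and $M\leq\Lambda/\ln\Lambda$. The results extend to balanced profiles of unequal side lengths.
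\end{abstract}

\section{Introduction}

A quantizer that compares individual coordinates with thresholds divides the signal space into disjoint axis-parallel boxes. The side lengths of the boxes are its precisions, and the number of boxes is the size of its codebook.

Iosevich, Vagharshakyan and Wyman \cite{IVW} study such a quantizer for the signals $x\in\R^k$ with $|x|\leq R$. They round $x_j$ toward zero to a multiple of $\eps_j$. The number of codewords is then
\[
\tau=\tau(R)=\sharp\Bigl\{u\in\Z^k:\ \sum_j\eps_j^2u_j^2\leq R^2\Bigr\},
\]
which they compare with the volume $V$ of the corresponding ellipsoid. The revised version of their paper shows that $\tau/V\to1$ when the shortest semiaxis $r=R/\max_j\eps_j$ satisfies $r/k\to\infty$. It points out that the elementary argument by thickening the boundary needs $r/k^{3/2}\to\infty$.

A cell of this quantizer has width $2\eps_j$ in every coordinate that is rounded to zero. For this reason the covering by $\tau$ boxes, stated with sides $\eps_j$ in the first version of \cite{IVW}, has sides $2\eps_j$ in the revision. We ask whether a better arrangement of disjoint boxes can achieve the sides $\eps_j$ with about $\tau$ codewords.

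In general it cannot, and we find the loss. Put $\etot=\sum_j\eps_j$ and
\begin{equation}\label{Lambda}
\Lambda=\sqrt{\frac{k}{2\pi}}\,\frac{\etot}{R}.
\end{equation}
Let $N^*$ be the least number of boxes with sides $\eps_j$ that cover each point of the ball exactly once. For balanced precisions, with $k\to\infty$ and $r/\sqrt k\to\infty$, we prove that
\[
\ln N^*=\ln V+\Lambda+o(1+\Lambda).
\]
If $r/k^{4/3}\to\infty$, then $N^*=(1+o(1))e^{\Lambda}V$ for arbitrary precisions. A shifted grid attains both estimates. For balanced precisions $\Lambda$ has order $k^{3/2}/r$. So the threshold $k^{3/2}$, which \cite{IVW} lowers for lattice points, is the true threshold for disjoint boxes.

For example, take $\eps_j=1$ and $R=k$, a case within the regime of \cite{IVW}. The ball contains at most $3V$ lattice points and can be covered by $O(\sqrt k\,V)$ overlapping unit cubes, whereas
\[
N^*=V\exp\Bigl(\sqrt{k/2\pi}+O(k^{2/5})\Bigr).
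\]
We also prove lower bounds when smaller boxes or a limited overlap are allowed, and we treat coarse precisions.

The example shows that an argument valid for arbitrary coverings cannot detect the loss. We use disjointness by integrating the identity $\sum_T1_T=1$ against a signed function supported in the ball. This function has integral not much larger than $1$ over each box, yet its total integral is close to $e^\Lambda V$. It is built from a bounded holomorphic function on a half-plane by Laplace inversion.

\subsection*{Organization}

Section \ref{sec:boxes} states the results and discusses earlier work. Section \ref{sec:upper} gives the upper bounds. Sections \ref{sec:mult}--\ref{sec:saddle} construct the signed function and prove the main theorem. Section \ref{sec:diff} treats bounded overlap and coarse precisions by finite differences.

\section{Compression by boxes}\label{sec:boxes}

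\subsection{The class $\X$}

Let $B_\rho$ be the closed ball of radius $\rho$ about the origin of $\R^k$, and let $\X=B_R$. Given precisions $\eps_1,\dots,\eps_k>0$, put
\[
Q=\prod_{j=1}^k\Bigl[-\frac{\eps_j}2,\frac{\eps_j}2\Bigr],\qquad
V=\frac{|\X|}{|Q|},\qquad E=\max_j\eps_j,\qquad r=\frac RE,\qquad \eta=\frac{k}{r^2}.
\]
By \eqref{Lambda}, we always have $\Lambda\leq k\sqrt\eta$. Some results use one half of the balance condition of \cite{IVW}.

\begin{condition}[Balanced precisions]\label{cond}
There is a constant $C_b\geq1$, independent of $k$, such that $E\leq C_b\,\etot/k$.
\end{condition}

Under this condition,
\begin{equation}\label{compare}
\Lambda\leq k\sqrt\eta=k^{3/2}/r\leq\sqrt{2\pi}\,C_b\Lambda .
\end{equation}

\subsection{Problem setting}

A \emph{box} is a product of half-open intervals $[c_j,d_j)$ with $0<d_j-c_j\leq\eps_j$. It is \emph{full} if $d_j-c_j=\eps_j$ for every $j$. The \emph{multiplicity} of a finite family of boxes is the function $m=\sum_T1_T$.

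\begin{definition}[Box codebook sizes]
Let $N^*$ be the least size of a family of full boxes with $m=1$ on $\X$. For an integer $M\geq1$, let $N_M$ be the least size of a family of boxes with $1\leq m\leq M$ on $\X$.
\end{definition}

Nothing is required outside $\X$. In particular, the boxes need not belong to a tiling of $\R^k$. A box has volume at most $|Q|$ and contains at most one point of $\prod_j\eps_j\Z$, so
\[
\max(V,\tau)\leq N_M\leq N_1\leq N^* .
\]

\subsection{The cost of disjointness}

Define
\begin{equation}\label{kappa}
\kappa=\frac4{\pi^2}+\frac2\pi\int_0^{\pi/2}\frac{1-s\cot s}{s^2}\,ds\approx0.76 .
\end{equation}
The integrand lies between $\frac13+\frac{s^2}{45}$ and $\frac4{\pi^2}$, so $\frac34<\kappa<1$. In asymptotic statements, $R$ and the $\eps_j$ may depend on $k$.

\begin{theorem}\label{thm:main}
Let $k\to\infty$ and $r/\sqrt k\to\infty$.

\emph{(i)} For arbitrary precisions,
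\[
\ln\frac{N^*}V=\Lambda+O\bigl(1+k^{8/5}r^{-6/5}\bigr).
\]
If moreover $r/k^{4/3}\to\infty$, then $N^*=(1+o(1))\,e^{\Lambda}V$.

\emph{(ii)} Under Condition \ref{cond},
\[
\ln\frac{N^*}V=\Lambda+o(1+\Lambda),\qquad
\kappa\Lambda-o(1+\Lambda)\leq\ln\frac{N_1}V\leq\Lambda+o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:overlap}
For all $k$, $M$, $R$ and all precisions,
\begin{equation}\label{upper}
N_M\leq MV\exp\Bigl(\Bigl(1+\frac1k\Bigr)\frac\Lambda M+\frac{k^2}{24r^2}\Bigr).
\end{equation}
If Condition \ref{cond} holds and $r\geq\sqrt k$, then
\begin{equation}\label{lower}
N_M\geq\frac34\,V\exp\Bigl(\frac{c\Lambda}M\Bigr),
\end{equation}
where $c>0$ depends only on $C_b$.
\end{theorem}

The next statement follows directly from these theorems and \eqref{compare}.

\begin{corollary}[Threshold and tradeoff]
Assume Condition \ref{cond}, and let $k\to\infty$ and $r/\sqrt k\to\infty$. Then $N_1/V\to1$ if and only if $r/k^{3/2}\to\infty$. If $r\geq k$ and $\Lambda\to\infty$, then
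\[
\ln\frac{N_M}V\asymp\frac\Lambda M\quad\text{for }1\leq M\leq\frac{\Lambda}{\ln\Lambda},
\qquad\text{and}\qquad N_{\lceil\Lambda\rceil}\leq8(1+\Lambda)V .
\]
\end{corollary}

For coarse precisions the volume is no longer the right reference quantity, and the loss is a power of $\tau$.

\begin{theorem}\label{thm:coarse}
Let $\tau_+(R)$ be the number of vectors counted by $\tau(R)$ that have no negative coordinate. For all $k$, $R$ and all precisions,
\[
\tau_+(2R)\leq N^*\leq\tau(2R).
\]
If the precisions are equal, $r\to\infty$ and $r/\sqrt k\to0$, then $N^*=\tau^{4+o(1)}$.
\end{theorem}

\subsection{Relation to lattice points, metric entropy and box partitions}

Besides \cite{IVW}, lattice points in balls of growing dimension are counted in \cite{MO,NW,DGS}. Coverings with unrestricted overlap define metric entropy \cite{KT}. For balls and ellipsoids in the supremum norm, see Sch\"utt \cite{Sc} and Allard and B\"olcskei \cite{AB}. Partitions of a discrete box into smaller boxes are studied in \cite{ABHK,BLLW}. For box partitions of a ball we know of no earlier lower bound beyond those valid for all coverings. When $r\geq k$, such bounds cannot exceed $8(1+\Lambda)V$, by \eqref{upper}.

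Several of our tools are borrowed. Averaging over the shifts of a grid is classical \cite{RZ}, and one dither common to all coordinates appears in Ziv \cite{Z}. Testing a partition against signed weights is the principle of the partition bound of Jain and Klauck \cite{JK}. Lemma \ref{lem:general} uses the standard construction of an outer function \cite{G}. The polynomial in the multiplicity used in Section \ref{sec:diff} comes from the study of protocols with few witnesses \cite{KNSW}, and the tensor products of differences used there go back to Smolyak \cite{Sm}.

\section{Upper estimates from shifted grids}\label{sec:upper}

\begin{lemma}\label{lem:steiner}
For $\rho,s>0$,
\[
\prod_j\Bigl(1+\frac{s\eps_j}\rho\sqrt{\frac k{2\pi e}}\Bigr)
\leq\frac{|B_\rho+sQ|}{|B_\rho|}
\leq\prod_j\Bigl(1+\frac{s\eps_j}\rho\sqrt{\frac{k+1}{2\pi}}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $v_n$ be the volume of the unit ball of $\R^n$. Sorting points by the set $S=\{j:|x_j|\leq s\eps_j/2\}$ gives
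\[
|B_\rho+sQ|=\sum_Sv_{k-|S|}\,\rho^{k-|S|}\prod_{j\in S}s\eps_j .
\]
The inequality $\Gamma(x+\frac12)\leq\sqrt x\,\Gamma(x)$ gives $\sqrt{n/2\pi}\leq v_{n-1}/v_n\leq\sqrt{(n+1)/2\pi}$. Since $k!/(k-n)!\geq(k/e)^n$, the ratio $v_{k-n}/v_k$ lies between $(k/2\pi e)^{n/2}$ and $((k+1)/2\pi)^{n/2}$.
\end{proof}

We now prove \eqref{upper}. Let $q$ be uniformly distributed in $Q$. Consider the $M$ tilings by full boxes with centers
\[
q+\frac nM(\eps_1,\dots,\eps_k)+\prod_j\eps_j\Z,\qquad 0\leq n<M .
\]
Fix $x\in\X$, and let $y^n$ be the center of the box of the $n$th tiling that contains $x$. Up to order, $y_j^0,\dots,y_j^{M-1}$ are the points of $q_j+(\eps_j/M)\Z$ in $(x_j-\eps_j/2,\,x_j+\eps_j/2]$. Their mean is within $\eps_j/2M$ of $x_j$, and their variance is $(1-M^{-2})\eps_j^2/12$. The function $y\mapsto(|y|-\eps_j/2M)_+^2$ has a $2$-Lipschitz derivative. Expanding it about the mean, we get
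\[
\frac1M\sum_n\sum_j\Bigl(|y_j^n|-\frac{\eps_j}{2M}\Bigr)_+^2\leq R^2+(1-M^{-2})\frac{kE^2}{12}=:\rho^2 .
\]
Hence some $y^n$ lies in $B_\rho+M^{-1}Q$.

The boxes centered in this set therefore cover $\X$ with multiplicity at most $M$. Their expected number is $M|B_\rho+M^{-1}Q|/|Q|$. Lemma \ref{lem:steiner} and the bound $(\rho/R)^k\leq e^{k^2/24r^2}$ give \eqref{upper}. For $M=1$ we have $\rho=R$, so
\begin{equation}\label{grid}
\ln(N^*/V)\leq(1+1/k)\Lambda\leq\Lambda+\sqrt\eta .
\end{equation}

For comparison, we recall a known estimate (see \cite{BMSW}). If $y\in\X$, then at least half of $y+Q$ lies in the ball of squared radius $R^2+kE^2/4$. Summing over lattice points gives $\tau\leq2Ve^{k^2/8r^2}$, as used in the introduction.

\section{Two multipliers}\label{sec:mult}

The indicator of $[0,1]$ has Laplace transform $(1-e^{-z})/z$, whose reciprocal is $1+z/2+O(z^2)$. The linear term of this reciprocal will produce $\Lambda$. The reciprocal has poles on the imaginary axis, so we need bounded substitutes for it.

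Let $\mathcal L$ be the set of permitted relative side lengths. Thus $\mathcal L=\{1\}$ for $N^*$, and $\mathcal L=(0,1]$ for $N_1$.

\begin{definition}\label{def:mult}
Let $|b|\leq1$ and $L,C_1\geq1$. Let $G$ be holomorphic in $\re z>0$ and real on the positive axis, with $G$ and $G'$ continuous on $\re z\geq0$. We call $G$ an \emph{$\mathcal L$-multiplier with parameters $(b,L,C_1)$} if, on this closed half-plane,
\begin{align}
&|G(z)|\leq L,\quad|G'(z)|\leq L,\label{G1}\\
&|G(2is)\sin(\ell s)|\leq|s|&&\text{for }s\in\R,\ \ell\in\mathcal L,\label{G2}\\
&|G(z)-1-bz/2|\leq C_1|z|^2&&\text{if }|z|\leq1\text{ or }|\arg z|\leq\pi/4.\label{G3}
\end{align}
\end{definition}

\begin{lemma}\label{lem:full}
For $0<a\leq1/4$ there is a $\{1\}$-multiplier with $b=1+O(a)$, $L=6a^{-3}$ and an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Let $g(z)=z/(1-e^{-z})$ and
\[
G(z)=\frac{g(z+a)}{g(a)(1+az)}=\frac1{g(a)}\cdot\frac{z+a}{1+az}\cdot\frac1{1-e^{-z-a}} .
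\]
On $\re z\geq0$ the three factors are bounded by $1$, $1/a$ and $2/a$. The derivatives of the last two are bounded by $1$ and $4/a^2$. This gives \eqref{G1}.

With $h=a/2$, the identity $|\sinh(h+is)|^2=\sinh^2h+\sin^2s$ gives
\[
\Bigl|G(2is)\frac{\sin s}s\Bigr|^2\leq\frac{s^{-2}+h^{-2}}{\sin^{-2}s+\sinh^{-2}h}
\qquad(s\notin\pi\Z).
\]
Recall that $\sin^{-2}z-z^{-2}=\sum_{n\neq0}(z-n\pi)^{-2}$. At $z=ih$ this shows that $h^{-2}-\sinh^{-2}h\leq1/3$. By convexity it also shows that $\sin^{-2}s-s^{-2}\geq1/3$ for $|s|<\pi$, and this inequality is obvious for $|s|>\pi$. Hence \eqref{G2} holds.

Finally, $G(0)=1$, and
\[
b=2G'(0)=\frac2a-\frac2{e^a-1}-2a=1+O(a)
\]
lies in $[-1,1]$. Uniformly in $a$, the function $G$ is holomorphic and bounded on $|z|\leq2$, and $G(z)=O(|z|)$ for $|z|\geq1$, $|\arg z|\leq\pi/4$. This gives \eqref{G3}.
\end{proof}

\begin{lemma}\label{lem:general}
There are $(0,1]$-multipliers with $b$ arbitrarily close to $\kappa$.
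\end{lemma}

\begin{proof}
For $s>0$ put $f(s)=\ln\bigl(s/\sin\min(s,\pi/2)\bigr)>0$. Take an even $\phi\in C_c^\infty(\R\setminus\{0\})$ with $0\leq\phi(2s)\leq f(s)$ for $s>0$. Let $G=e^\Phi$, where
\[
\Phi(z)=\frac1\pi\int_\R\frac{\phi(\xi)}{z-i\xi}\,d\xi
=\frac1\pi\int_0^\infty e^{-zu}\Bigl(\int_\R\phi(\xi)e^{i\xi u}\,d\xi\Bigr)du .
\]
The inner integral is a real Schwartz function of $u$. So $\Phi$ is real on the positive axis, and $\Phi,\Phi',\Phi''$ are bounded and continuous on $\re z\geq0$. Also $\Phi(0)=0$, because $\phi$ is even. This gives \eqref{G1} and \eqref{G3} for some $L$ and $C_1$, with
\[
b=2\Phi'(0)=\frac2\pi\int_\R\frac{\phi(\xi)}{\xi^2}\,d\xi=\frac2\pi\int_0^\infty\frac{\phi(2s)}{s^2}\,ds .
\]
The real part of $\Phi$ is the Poisson integral of $\phi$. Thus $|G(2is)|=e^{\phi(2s)}$, which gives \eqref{G2}. As $\phi(2s)$ increases to $f(s)$, the number $b$ increases to
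\[
\frac2\pi\int_0^\infty\frac{f(s)}{s^2}\,ds=\frac2\pi\int_0^\infty\frac{f'(s)}s\,ds=\kappa.\qedhere
\]
\end{proof}

\section{A signed test function}\label{sec:test}

Fix an $\mathcal L$-multiplier $G$. In this section and the next, implied constants depend only on $C_1$ unless we say otherwise. For $\re z\geq0$ and $x\in\R$, define
\[
D(z)=\exp\Bigl(-\frac{3(Lz)^{6/7}}{\cos(3\pi/7)}\Bigr),\qquad
p(z,x)=e^{-zx^2}\,G(2z|x|)\,D(z),
\]
with principal powers. Note that $|D(z)|\leq\exp(-3(L|z|)^{6/7})$. For an interval $I$, write $P_I(z)=\int_Ip(z,x)\,dx$.

\begin{lemma}\label{lem:interval}
Let $I$ have midpoint $y$ and length $\ell\in\mathcal L$. For real $\xi$ we have $|P_I(i\xi)|\leq1$ and
\[
P_I(i\xi)=\ell e^{-i\xi(y^2-b|y|)}+O\bigl((L|\xi|)^{6/7}+\xi^2y^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $x=y+u$ with $|u|\leq1/2$, and put $s=\xi|y|$. Replace $e^{-i\xi u^2}$ by $1$, and $G(2i\xi|x|)$ by $G(2is)$. By \eqref{G1},
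\[
\Bigl|\int_Ie^{-i\xi x^2}G(2i\xi|x|)\,dx-e^{-i\xi y^2}G(2is)\frac{\sin(\ell s)}s\Bigr|\leq2L|\xi| .
\]
By \eqref{G2}, the integral has modulus at most $1+2L|\xi|\leq\exp(3(L|\xi|)^{6/7})$. This proves the first claim.

The second claim follows from the first if $L|\xi|\geq1$ or $|s|\geq1/2$. Otherwise it follows from the display, since $D(i\xi)=1+O((L|\xi|)^{6/7})$, $G(2is)=e^{ibs}+O(s^2)$ and $\sin(\ell s)/s=\ell+O(s^2)$.
\end{proof}

\begin{lemma}\label{lem:mass}
For $\re z>0$ we have $P_\R(z)=\sqrt{\pi/z}\,H(z)$, where
\[
H(z)=D(z)\bigl(1+b\sqrt{z/\pi}+O(|z|)\bigr).
\]
In particular, $|H|\leq C_0$ for some $C_0\geq1$ depending only on $C_1$.
\end{lemma}

\begin{proof}
For $z>0$, a change of variables gives
\[
H(z)=D(z)\,\frac2{\sqrt\pi}\int_0^\infty e^{-s^2}G(2s\sqrt z)\,ds .
\]
Both sides are holomorphic in $\re z>0$, so the identity holds there. Since $|\arg\sqrt z|\leq\pi/4$, we may insert \eqref{G3}.
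\end{proof}

Fix $\omega\geq1$, and put
\[
t_0=\frac k{2R^2},\qquad w(z)=\frac{\omega t_0}{z(z+\omega t_0)},\qquad\sigma=k(L\eta)^{6/7}.
\]
Then $t_0\eps_j^2\leq\eta$ for every $j$. The function $w$ is the Laplace transform of $W(s)=(1-e^{-\omega t_0s})_+$. Our test function is
\begin{equation}\label{K}
K(x)=\frac1{2\pi i\,|Q|}\int_{\re z=t}e^{zR^2}w(z)\prod_jp\Bigl(z\eps_j^2,\frac{x_j}{\eps_j}\Bigr)\,dz,\qquad t>0 .
\end{equation}
The product is $e^{-z|x|^2}$ times a holomorphic function bounded by $L^k$. Thus the integral converges absolutely, is independent of $t$, and may be interchanged with integration in $x$. It is real by conjugate symmetry. Letting $t\to\infty$ shows that
\begin{equation}\label{support}
K(x)=0\qquad\text{for }x\notin\X .
\end{equation}

\begin{lemma}\label{lem:box}
Assume $\eta\leq1$. Let $T=\prod_j\eps_jI_j$ be a box with $|I_j|\in\mathcal L$ for every $j$. Then
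\[
\Bigl|\int_TK\Bigr|\leq1+O\bigl(\omega(\sigma+\sigma^{3/7})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{support} we may assume that $T$ meets $\X$. Let $y_j$ be the midpoint of $I_j$. Since $E\sqrt k\leq R$, we have $\sum_j\eps_j^2y_j^2\leq4R^2$. Put
\[
F(z)=\prod_jP_{I_j}(z\eps_j^2),\qquad
F_0(z)=e^{-zs_T}\prod_j|I_j|,\qquad s_T=\sum_j\eps_j^2(y_j^2-b|y_j|).
\]
Then
\[
\int_TK=\frac1{2\pi i}\int_{\re z=t}e^{zR^2}w(z)F(z)\,dz .
\]
With $F_0$ in place of $F$, the right side equals $W(R^2-s_T)\prod_j|I_j|$, which lies in $[0,1]$.

The difference $F-F_0$ is bounded and continuous on $0\leq\re z\leq t$. Near the origin it is bounded by some multiple of $|z|^{6/7}$. We may therefore move its contour to the imaginary axis, and the pole of $w$ contributes nothing.

On that axis $F$ and $F_0$ are products of $k$ numbers of modulus at most $1$. So $|F-F_0|$ is at most $2$, and also at most the sum of the differences of the factors. For $\xi=t_0\theta$,
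\[
\sum_j(L|\xi|\eps_j^2)^{6/7}\leq\sigma|\theta|^{6/7},\qquad
\sum_j\xi^2\eps_j^4y_j^2\leq4t_0^2E^2R^2\theta^2=k\eta\,\theta^2\leq\sigma\theta^2 .
\]
Lemma \ref{lem:interval} now gives
\[
|(F-F_0)(it_0\theta)|=O\bigl(\sigma|\theta|^{6/7}+\min(1,\sigma\theta^2)\bigr)
=O\bigl((\sigma+\sigma^{3/7})|\theta|^{6/7}\bigr).
\]
It remains to note that
\[
\int_\R|\theta|^{6/7}\,|w(it_0\theta)|\,t_0\,d\theta
=\int_\R\frac{\omega\,|\theta|^{-1/7}}{|\omega+i\theta|}\,d\theta=O(\omega^{6/7}).\qedhere
\]
\end{proof}

\section{The saddle point}\label{sec:saddle}

We now let $k\to\infty$. The multiplier may depend on $k$, but $C_1$ and $\omega$ are fixed.

\begin{lemma}\label{lem:total}
If $L\eta\to0$, then
\[
\int_{\R^k}K\geq(1-o(1))\,\frac\omega{\omega+1}\,V\exp\bigl(b\Lambda-O(\sigma)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{K} and Lemma \ref{lem:mass},
\[
\int K=\frac{\pi^{k/2}}{|Q|}\cdot\frac1{2\pi i}\int_{\re z=t}U(z)w(z)\,dz,\qquad
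U(z)=e^{zR^2}z^{-k/2}\prod_jH(z\eps_j^2).
\]
Put $\theta_0=(4C_0)^2$ and $\zeta=\eta^{1/2}+(L\eta)^{6/7}$, so that $\zeta\to0$. On the half-disc $\re z>0$, $|z|<8\theta_0t_0$, every factor $H(z\eps_j^2)$ is $1+o(1)$. There Lemma \ref{lem:mass} gives
\begin{equation}\label{S}
S(z):=\sum_j\ln H(z\eps_j^2)=b\Lambda\sqrt{z/t_0}+O(\sigma)=O(k\zeta).
\end{equation}
By Cauchy's estimates, $S'=O(k\zeta/t_0)$ and $S''=O(k\zeta/t_0^2)$ for $\re z\geq t_0/2$, $|z|\leq4\theta_0t_0$.

The function $S$ is real on the positive axis. By the intermediate value theorem, we can choose $t=t_0(1+O(\zeta))$ with
\[
R^2-\frac k{2t}+S'(t)=0 .
\]
Since $\Lambda\zeta\leq k\eta+\sigma\leq2\sigma$, equation \eqref{S} gives $S(t)=b\Lambda+O(\sigma)$.

Write $z=t(1+i\theta)$. For $|\theta|\leq\theta_0$, Taylor's formula gives
\[
\frac{U(z)}{U(t)}=(1+i\theta)^{-k/2}\exp\Bigl(\frac{ik\theta}2+O(k\zeta\theta^2)\Bigr).
\]
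For large $k$ this has modulus at most $e^{-c'k\theta^2}$, with $c'>0$ fixed. At $\theta=s/\sqrt k$ it tends to $e^{-s^2/4}$. For $|\theta|>\theta_0$ we have
\[
|U(z)/U(t)|\leq|\theta|^{-k/2}(2C_0)^k\leq2^{-k},
\]
and $\int|w(z)|\,|dz|$ is bounded in terms of $\omega$. Since $|w(z)|\leq w(t)$ and $t\,w(t)\to\omega/(\omega+1)$, dominated convergence yields
\[
\int K=(1+o(1))\,\frac\omega{\omega+1}\cdot\frac{\pi^{k/2}\,e^{tR^2}t^{-k/2}}{|Q|\sqrt{\pi k}}\;e^{S(t)} .
\]
The function $e^{tR^2}t^{-k/2}$ is smallest at $t=t_0$. At that point the middle fraction equals $(1+o(1))V$, by Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\eta\to0$, so the upper bounds follow from \eqref{grid}.

Suppose that $N$ boxes with relative side lengths in $\mathcal L$ satisfy $m=1$ almost everywhere on $\X$. By \eqref{support},
\[
\int K=\int Km=\sum_T\int_TK .
\]
If $L\eta\to0$, then Lemmas \ref{lem:box} and \ref{lem:total} give
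\[
N\geq(1-o(1))\,\frac\omega{\omega+1}\cdot\frac{V\exp(b\Lambda-O(\sigma))}{1+O(\omega(\sigma+\sigma^{3/7}))}.
\]
We take $\omega=1$ in general, and $\omega$ arbitrarily large when $\sigma\to0$. The result is
\begin{equation}\label{master}
\ln\frac NV\geq b\Lambda-O(1+\sigma),\qquad\text{and}\qquad
\ln\frac NV\geq b\Lambda-o(1)\quad\text{if }\sigma\to0 .
\end{equation}

For (i), use Lemma \ref{lem:full} with $a=\eta^{1/10}$. Then $L\eta=6\eta^{7/10}\to0$. Both $\sigma$ and $(1-b)\Lambda$ are $O(k\eta^{3/5})$, and
\[
k\eta^{3/5}=k^{8/5}r^{-6/5}=(k^{4/3}/r)^{6/5}.
\]
So both claims in (i) follow from \eqref{master}.

For (ii), we may pass to a subsequence on which $\Lambda$ either tends to infinity or stays bounded. By \eqref{compare}, $k\eta^{3/5}=o(\Lambda)$. Thus the estimate for $N^*$ follows from the first claim of (i) in the first case, and from the second claim in the second case.

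For $N_1$, fix a multiplier from Lemma \ref{lem:general}. Then $L$ is fixed, so $\sigma=o(\Lambda)$. In either case \eqref{master} gives $\ln(N_1/V)\geq b\Lambda-o(1+\Lambda)$. Since $b$ can be taken arbitrarily close to $\kappa$, the theorem follows.
\end{proof}

\section{Difference operators}\label{sec:diff}

We first show that a covering of bounded multiplicity must extend well beyond the ball.

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
It remains to prove \eqref{lower}. Take $N$ boxes with $1\leq m\leq M$ on $\X$. Put
\[
\gamma=(20C_b)^{-2},\qquad d=\frac{\gamma k}M,\qquad\delta=\frac\gamma{8eM},\qquad\rho=R-\delta E\sqrt{\gamma k}.
\]
Since $r\geq\sqrt k$, we have $\rho\geq R/2$. For $x\in\R^k$ define $x'$ by $x_j'=\operatorname{sgn}(x_j)(|x_j|-\delta\eps_j)_+$, and let
\[
\Omega=\{x:|x'|\leq\rho\}=B_\rho+2\delta Q .
\]
For $u\in\{0,1\}^k$, let $x^u$ have coordinates $x_j'+u_j(x_j-x_j')$. If $x\in\Omega$ and $\sum_ju_j\leq\gamma k$, then $x^u\in\X$ by the triangle inequality.

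For a box $T$, the function $u\mapsto1_T(x^u)$ is a product of $k$ factors. The $j$th factor is $0$, $1$, $u_j$ or $1-u_j$. Call $x$ \emph{exceptional for $T$} if this product is nonzero and has degree greater than $d$.

The $j$th factor depends only on $x_j$. It equals $1$ on a set of length at most $\eps_j$. It is nonconstant on a set of length at most $2\delta\eps_j$, because each endpoint of the $j$th side of $T$ separates $x_j$ from $x_j'$ on a set of length $\delta\eps_j$. Hence the points exceptional for $T$ have volume at most
\[
|Q|\sum_{n>d}\binom kn(2\delta)^n\leq|Q|\sum_{n>d}\Bigl(\frac{2ek\delta}d\Bigr)^n\leq|Q|\sum_{n\geq1}4^{-n}=\frac{|Q|}3 .
\]

Suppose that $x\in\Omega$ is exceptional for no box of the family. Then
\[
\Pi(u)=\prod_{n=1}^M\bigl(m(x^u)-n\bigr)
\]
agrees on $\{0,1\}^k$ with a multilinear polynomial of degree at most $Md=\gamma k$. The coefficient of $\prod_{j\in J}u_j$ is the mixed difference $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Pi(1_{J'})$. For $|J|\leq\gamma k$ every term of this sum vanishes, because the corresponding points lie in $\X$. So $\Pi$ vanishes identically. Taking $u=(1,\dots,1)$, we find that $m(x)\geq1$.

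Every point of $\Omega$ is thus covered or exceptional, and $|\Omega|\leq\frac43N|Q|$. We bound $|\Omega|$ from below by Lemma \ref{lem:steiner}, using $\ln(1+s)\geq s/2$ and $\ln(1-s)\geq-2s$ for $0\leq s\leq1/2$. Together with \eqref{compare}, this gives
\[
\ln\frac{|\Omega|}{|\X|}\geq\frac{\delta\Lambda}{\sqrt e}-\frac{2\delta\sqrt\gamma\,k^{3/2}}r
\geq\Bigl(\frac1{\sqrt e}-\frac{\sqrt{2\pi}}{10}\Bigr)\delta\Lambda\geq\frac{\delta\Lambda}3 .
\]
This is \eqref{lower} with $c=\gamma/(24e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
For $n\geq0$, let $\mu_n$ be the counting measure of the $n+1$ points $-\frac n2,-\frac n2+1,\dots,\frac n2$. Put $\mu_{-1}=0$ and $\Delta_n=\mu_n-\mu_{n-1}$. For $I=[c,c+1)$, the number $\mu_n(I)$ equals $1$ if $-\frac n2-1<c\leq\frac n2$, and $0$ otherwise. So $\Delta_n(I)$ equals $1$ for exactly one $n$ and vanishes for all others.

For $u\in\Z_{\geq0}^k$, let $\Delta_u$ be the image of $\Delta_{u_1}\otimes\dots\otimes\Delta_{u_k}$ under the map $x\mapsto(\eps_jx_j)_j$. It has total mass $1$, and it is supported in $\X$ when $u$ is counted by $\tau_+(2R)$. For a full box $T$, the number $\Delta_u(T)$ equals $1$ for exactly one $u$ and vanishes otherwise. Take an optimal family for $N^*$ and sum over the vectors $u$ counted by $\tau_+(2R)$:
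\[
\tau_+(2R)=\sum_u\int m\,d\Delta_u=\sum_T\sum_u\Delta_u(T)\leq N^* .
\]

For the upper bound, use the grid with centers $(\eps_ju_j)_j$, $u\in\Z^k$. Every point $x$ of the cell indexed by $u$ satisfies $|x_j|\geq\eps_j|u_j|/2$. So at most $\tau(2R)$ cells meet $\X$.

For equal precisions and $n=\lfloor r^2\rfloor$,
\[
\binom kn\leq\tau_+(R)\leq\tau(R)\leq2^n\binom{k+n}n .
\]
If $r\to\infty$ and $r^2/k\to0$, both outer terms have logarithm $(1+o(1))r^2\ln(k/r^2)$. Applying this at $R$ and at $2R$ gives $N^*=\tau^{4+o(1)}$.
\end{proof}

\begin{remark}
Consider an encoder given by a finite decision tree in which each node compares one coordinate with a threshold. Suppose that the decoder recovers every $x\in\X$ with error at most $\eps_j/2$ in coordinate $j$. Intersecting each leaf with the translate of $Q$ centered at its reconstruction point gives boxes with $m=1$ almost everywhere on $\X$. Under the hypotheses of Theorem \ref{thm:main}(ii), its proof shows that the encoder has at least $V\exp(\kappa\Lambda-o(1+\Lambda))$ codewords.
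\end{remark}

\begin{remark}
We do not know whether $\kappa$ can be replaced by $1$ in Theorem \ref{thm:main}, or whether the formula $N^*=(1+o(1))e^\Lambda V$ holds whenever $r/k\to\infty$. Nor do we determine the covering number with unrestricted overlap. For $r\geq k$ our results place it between $V$ and $8(1+\Lambda)V$.
\end{remark}

\end{document}
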